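# On the Price of Low Rank in Two Dimensional Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—A two dimensional metric on matrix data is specified by two positive semidefinite factors $U$ and $V$. Its known generalization bounds scale with $\|U\|_{\mathsf F}\|V\|_{\mathsf F}$, while compact implementations restrict the ranks of the factors. We ask how much a rank restriction can increase this product, and determine the answer up to one training example. For any $N$ matrices of any size and any fixed $\epsilon>0$, all pairwise distances of any two dimensional metric are reproduced exactly by factors of rank polynomial in $N$. The product of the norms grows by a factor of at most $(1+\epsilon)N/(2\sqrt{N-1})$. For $N+1$ matrices, no factor below $N/(2\sqrt{N-1})$ is possible at any rank independent of the matrix size. Finally, we show that the Frobenius norm is critical: for the Schatten $p$-norm, the limiting factor is $1$ if $p<2$ and infinite if $p>2$.

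**Index Terms**—Two dimensional learning, metric learning, representer theorem, low-rank matrices, quantum expanders.

## 1 Introduction

Two dimensional metric learning (2DML) compares matrices without vectorizing them [14], [16]. The squared distance between $X,X'\in\mathbb R^{m\times n}$ is $\mathrm{Tr}\big(U(X-X')V(X-X')^\top\big)$, where $U$ and $V$ are positive semidefinite (PSD). Wu et al. [16] control this model in two ways. Their Rademacher bounds are proportional to $\|U\|_{\mathsf F}\|V\|_{\mathsf F}$, and their boosting algorithm TDBML penalizes these norms. Their rank-one correction (ROC) also caps the ranks of $U$ and $V$. It is natural to ask whether the two controls are compatible: *how much norm must be spent to fit the training data equally well with low-rank factors?*

For $N$ vectors, low rank is free. Compressing a Mahalanobis matrix to the span of their differences preserves all distances, leaves rank at most $N-1$, and does not increase the norm. For matrices, the standard tools meet three obstacles:

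1. A single matrix can have full row and column spaces, so there may be no smaller subspace to compress to.
2. Semidefinite rank reduction [3], [10], applied to each factor in turn, reaches rank $N-1$ without increasing the traces. For the Frobenius norms it only guarantees a factor $\sqrt{mn}$.
3. Random projections preserve distances approximately. A triplet margin is a difference of two distances, and a small relative error in each can reverse its sign.

Our main contribution is a representer theorem for 2DML that is exact and independent of $m$ and $n$. It shows that the price of low rank is asymptotic to $\frac12\sqrt N$. We also show that this price is paid only on the spectral tails of the factors, translate it into a statement about the TDBML objective, and treat the other Schatten norms.

We note that these results concern the existence of low-rank metrics, and do not assert that ROC finds them. The polynomial rank bounds have large exponents, so they are informative when the matrices are very large compared with the sample.

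## 2 Low-Rank Two Dimensional Metrics

Table 1 collects the main notation.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $N$, $k$, $D$ | Sample size, $k=N-1$, $D=\binom N2$ |
| $\mathcal E$ | Span of the differences of the training matrices |
| $\mathcal Q$ | Space of quadratic forms on $\mathcal E$ |
| $h_{U,V}$, $c(U,V)$ | Form and cost of a pair |
| $U_{>s}$ | $U$ with its $s$ largest eigenvalues set to zero |
| $\omega(N)$ | $N/(2\sqrt{N-1})$ |

### 2.1 Problem Setup

Let $X_1,\dots,X_N\in\mathbb R^{m\times n}$ with $N\ge3$, so that $\dim\mathcal E\le k$ and $\dim\mathcal Q\le D$. A *pair* $(U,V)$ consists of PSD matrices of orders $m$ and $n$. Its *rank* is the larger of their ranks. Its *form* and *cost* are

$$h_{U,V}(X)=\mathrm{Tr}(UXVX^\top)\quad(X\in\mathcal E),\qquad c(U,V)=\|U\|_{\mathsf F}\|V\|_{\mathsf F}.$$

Both are unchanged by the rescaling $(tU,V/t)$, $t>0$.

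**Definition 1 (Equivalence).** *Two pairs are equivalent if they have the same form on $\mathcal E$.*

By polarization, this means that they assign the same distances to the training matrices. Equivalent pairs therefore have the same empirical risk under every loss based on pairwise distances or triplets.

**Definition 2 (Price of low rank).** *Let $\Pi(N,r)$ be the infimum of all $\kappa$ such that, for all $m,n$ and all sets of $N$ matrices, every pair $(U,V)$ is equivalent to a pair of rank at most $r$ and cost at most $\kappa\,c(U,V)$. Let $\Pi(N)=\inf_r\Pi(N,r)$.*

### 2.2 Theory

The following theorem is our main result. All proofs are given in the appendices.

**Theorem 1.** *Let $\epsilon\in(0,1]$. On any $N$ matrices, every pair $(U,V)$ is equivalent to a pair $(U',V')$ of rank $N^{O(\epsilon^{-1}\log(2/\epsilon))}$ with*

$$c(U',V')\le(1+\epsilon)\,\omega(N)\,c(U,V).$$

*The constant in the exponent is absolute.*

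The next theorem shows that $\omega(N)$ can hardly be reduced, even when the rank may be a small fraction of the dimension.

**Theorem 2.** *Let $q\ge3$ and $\epsilon>0$. For all large $d$ there are $Z_1,\dots,Z_q\in\mathbb R^{d\times d}$ such that the pair $U=V=I/\sqrt d$, which has cost one, satisfies $h_{U,V}(Z_i)=1$ for all $i$, whereas every pair $(U',V')$ of rank at most $r$ satisfies*

$$\frac1q\sum_{i=1}^q h_{U',V'}(Z_i)\le\Big(\frac1{\omega(q)}+\frac rd+\epsilon\Big)c(U',V').\tag{1}$$

Applying Theorem 2 to the data $0,Z_1,\dots,Z_{N-1}$ gives, for $N\ge4$,

$$\omega(N-1)\le\Pi(N)\le\omega(N).\tag{2}$$

For example, $5.00\le\Pi(100)\le5.03$. Since $\omega(3)>1$, the norm-preserving representer theorem for vectors already fails for four matrices.

The rate in (2) has a statistical reading. If differences have Frobenius norm at most $\eta$, the Rademacher bound of [16] for cost $c$ is $c\eta^2/\sqrt{\lfloor N/2\rfloor}$. In the worst case, the cost of an equivalent low-rank pair cancels the decay of this bound in $N$. This is a limitation of the bound, and does not by itself imply overfitting.

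For a given pair, the loss can be much smaller.

**Theorem 3.** *For every integer $s\ge0$ and every $\delta\in(0,1]$, each pair $(U,V)$ is equivalent to a pair of rank $O(N^4s+N^{15}/\delta)$ and cost at most*

$$(1+\delta)\,c(U,V)+\sqrt{N-1}\,\|U_{>s}\|_{\mathsf F}\|V_{>s}\|_{\mathsf F}.$$

**Remark 1.** *Following Theorem 3 by semidefinite rank reduction shows that $\Pi(N,N-1)$ is bounded by a polynomial in $N$. No smaller rank is possible, even for vectors. If sums of two dimensional metrics are allowed, Lemma 2 below gives $D+1$ terms of rank at most $N-1$ and total cost at most $\sqrt{N-1}\,c(U,V)$.*

Representer theorems for a single Mahalanobis operator are developed in [5], [8], [15], and rest on projection onto the span of the data. The work closest to ours comes from operator space theory. The maximum of $\sum_{i\le q}h_{U,V}(Z_i)$ over pairs of unit cost is the squared norm of $(Z_i)$ in Pisier's space $OH_q$. Comparing it with its bounded-rank version amounts to estimating the squared exactness constant of $OH_q$, which Pisier [11] places between $\omega(q)$ and $O(\sqrt q)$.

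The order $\sqrt N$ for this single sum, and the constant in Theorem 2, are thus due to Pisier. Theorem 2 transfers his lower bound to our setting through quantum expanders [4], [6]. What is new, to our knowledge, is the upper bound. It preserves all $\binom N2$ distances exactly and simultaneously with one pair of polynomial rank, and it attains the asymptotically optimal constant.

### 2.3 Learning with a Rank Constraint

For a triplet $\tau=(i,j,l)$, let $\phi_\tau=h_{U,V}(X_i-X_l)-h_{U,V}(X_i-X_j)$. TDBML minimizes

$$\log\sum_\tau e^{-\phi_\tau}+\frac{\lambda_U}2\|U\|_{\mathsf F}^2+\frac{\lambda_V}2\|V\|_{\mathsf F}^2.$$

Optimizing over the rescaling $(tU,V/t)$ turns the penalty into $\lambda\,c(U,V)$ with $\lambda=\sqrt{\lambda_U\lambda_V}$. Let $\mathrm{OPT}_r(\lambda)$ be the infimum over pairs of rank at most $r$, where $r=\infty$ means no constraint. The infimum may be $-\infty$.

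**Corollary 1.** *Let $r$ be the rank bound in Theorem 1 and $\kappa=(1+\epsilon)\omega(N)$. For all data, triplets and $\lambda>0$,*

$$\mathrm{OPT}_r(\lambda/\kappa)\le\mathrm{OPT}_\infty(\lambda).$$

*Conversely, let $N\ge5$ and $0<\kappa<\omega(N-2)$. For every finite $r$ there are $N$ labeled matrices, triplets and $\lambda>0$ with $\mathrm{OPT}_\infty(\lambda)=-\infty$ and $\mathrm{OPT}_r(\lambda/\kappa)\ge0$.*

Hence a suitable dimension-free rank cap can always be compensated by weakening the regularization about $\frac12\sqrt N$ times, and in general not by less.

### 2.4 Other Regularizers

TDBML is modeled on BoostMetric [13], which penalizes the trace. To compare such choices, define $\Pi_p(N)$ as in Definition 2 with the cost $\|U\|_{S_p}\|V\|_{S_p}$, where $\|\cdot\|_{S_p}$ is the Schatten $p$-norm.

**Theorem 4.** *For $N\ge3$, we have $\Pi_p(N)=1$ if $1\le p<2$, and $\Pi_p(N)=\infty$ if $2<p\le\infty$. For $p<2$, the factor $1+\epsilon$ is attained at rank $(N/\epsilon)^{O(1/(2-p))}$ for every $\epsilon\in(0,1]$.*

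The Frobenius norm is therefore the only Schatten norm for which low rank has a finite and nontrivial limiting price.

## 3 Conclusion

We have proved an exact, dimension-free representer theorem for 2DML and located its price between $\omega(N-1)$ and $\omega(N)$. Two questions remain open. The first is the smallest rank at which the price is $O(\sqrt N)$, since the exponent in Theorem 3 is unlikely to be optimal. The second is whether the pair in Theorem 1 can be computed from $(U,V)$ in polynomial time.

## Appendix A: Preliminaries

The upper bounds are proved in two stages. Appendix B writes a form as an average of low-rank forms. Adding the corresponding factors would create cross terms, so Appendix C selects pieces that do not interact.

Pairs of zero cost have zero form, so fix a pair $(U,V)$ of positive cost. Put

$$H_L=\operatorname{ran}U,\qquad H_R=\operatorname{ran}V,\qquad H=H_L\oplus H_R,\qquad W=U\oplus V.$$

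For $X\in\mathcal E$, let $Y_X=U^{1/2}XV^{1/2}:H_R\to H_L$, and let $\hat Y_X$ be the symmetric operator on $H$ with off-diagonal blocks $Y_X$ and $Y_X^\top$ and zero diagonal blocks.

A PSD operator $F=F_L\oplus F_R$ on $H$ represents the pair $(U^{1/2}F_LU^{1/2},\,V^{1/2}F_RV^{1/2})$. Every pair with ranges in $H_L$ and $H_R$ has such a representation, with the same block ranks. We denote its cost by $c[F]$. Its form is

$$h[F](X)=h[F_L,F_R](X)=\mathrm{Tr}(F_LY_XF_RY_X^\top),$$

and we use this bilinear expression for indefinite blocks as well. The identity represents $(U,V)$. The cost is monotone in the PSD order, and

$$\|U^{1/2}F_LU^{1/2}\|_{\mathsf F}^2=\mathrm{Tr}(F_LUF_LU)\le\mathrm{Tr}(F_L^2U^2),\tag{3}$$

with the same inequality for $V$.

A subspace of $H$ is *split* if it is the sum of a subspace of $H_L$ and a subspace of $H_R$. We write $P(\mathcal A)$ for the orthogonal projection onto $\mathcal A$, and define its *neighborhood* by

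$$\Gamma\mathcal A=\mathcal A+W\mathcal A+\sum_{X\in\mathcal E}\hat Y_X\mathcal A.$$

The map $\Gamma$ preserves sums and split subspaces. Moreover,

$$\dim\Gamma\mathcal A\le(k+2)\dim\mathcal A,\qquad \Gamma\mathcal A\perp\mathcal A'\iff\mathcal A\perp\Gamma\mathcal A'.\tag{4}$$

Call $F$ and $F'$ *separated* if $\Gamma(\operatorname{ran}F)\perp\operatorname{ran}F'$. Call $F$ *balanced* if the two factors it represents have equal Frobenius norms. Any $F$ can be balanced without changing its form or cost and without enlarging its range: rescale its blocks, or replace it by zero if its cost is zero.

For pairwise separated $F_i$ we have $F_i\hat Y_XF_j=0$ and $F_iWF_j=0$ when $i\ne j$. The first identity removes the cross terms of the form. The second makes the represented factors orthogonal in the Frobenius inner product. Hence

$$h\Big[\sum_iF_i\Big]=\sum_ih[F_i],\qquad\text{and}\qquad c\Big[\sum_iF_i\Big]=\sum_ic[F_i]\ \text{ if all $F_i$ are balanced.}\tag{5}$$

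## Appendix B: Averages of Low-Rank Metrics

Call $(r_0,\kappa)$ *admissible* if it equals $(k,\sqrt k)$, or if for some $\epsilon\in(0,1]$ it equals

$$\big(2k^J,\ (1+\epsilon)\omega(N)\big),\qquad J=\big\lceil\log(8/\epsilon)/\log(1+\epsilon)\big\rceil.$$

The next lemma uses radial test functions, as in Nilli's proof of the Alon–Boppana bound [9]. An analogue for sums of unitaries is due to Pisier [12]. Here the data are arbitrary and the functional may have coefficients of both signs. An optimality condition plays the role of the regularity of a graph.

**Lemma 1.** *Let $(r_0,\kappa)$ be admissible, and let $\ell$ be a linear functional on $\mathcal Q$ such that $\gamma=\max\{\ell(h_{U,V}):c(U,V)\le1\}$ is positive. Then some pair of rank at most $r_0$ and cost one has $\ell(h)\ge\gamma/\kappa$.*

*Proof.* Take a maximizer with $\|U\|_{\mathsf F}=\|V\|_{\mathsf F}=1$, and use the notation of Appendix A for it. The inequality $\ell(h[F])\le\gamma c[F]$ holds for all block diagonal $F\succeq0$, with equality at the interior point $F=I$. Differentiating there gives, for all symmetric $A$ on the relevant block,

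$$\ell(h[A,I])=\gamma\,\mathrm{Tr}(AU^2),\qquad \ell(h[I,A])=\gamma\,\mathrm{Tr}(AV^2).\tag{6}$$

Let $\mathcal L_0$ be spanned by a top eigenvector of $W$ lying in $H_L$ or in $H_R$. Put $\mathcal L_{-1}=0$ and $\mathcal L_{j+1}=\mathcal L_j+\sum_X\hat Y_X\mathcal L_j$ for $j\ge0$. Let $P_j$ project onto the layer $\mathcal L_j\ominus\mathcal L_{j-1}$.

Each $\mathcal L_{j+1}$ is obtained from $\mathcal L_j$ by adding the images of layer $j$. By induction, the layers lie alternately in $H_L$ and $H_R$, and $\operatorname{rank}P_j\le k^j$. Since $\hat Y_X$ is symmetric and switches sides, it maps layer $j$ into the sum of layers $j-1$ and $j+1$. Define

$$\mu_j=\mathrm{Tr}(P_jW^2),\qquad e_j=\ell(h[P_j+P_{j+1}])/\gamma,\qquad e_{-1}=0.$$

By (6) with $A=P_j$, and by the choice of $\mathcal L_0$,

$$e_{j-1}+e_j=\mu_j,\qquad 0\le\mu_j\le k^j\mu_0.\tag{7}$$

For $F=P_0+P_1$ we have $\ell(h[F])=\gamma\mu_0>0$, and (3) gives $c[F]\le\sqrt{\mu_0\mu_1}\le\sqrt k\,\mu_0$. After normalization, this settles the case $(k,\sqrt k)$.

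In the other case, put $\sigma=(1+\epsilon)k$, $f_j=\sigma^{-j/2}$ and $F=\sum_{j=0}^Jf_jP_j$. Then $F$ has rank at most $2k^J$. Let $S=\sum_{j=0}^J\mu_jf_j^2$. We have $S\ge\mu_0$, and (3) gives $2c[F]\le S$.

With $\rho=2\sqrt\sigma/(1+\sigma)$, we have $2f_jf_{j+1}=\rho(f_j^2+f_{j+1}^2)$. Whatever the signs of the $e_j$, (7) therefore yields

$$\frac{2\ell(h[F])}\gamma=2\sum_{j<J}e_jf_jf_{j+1}=\rho\,\big(S-e_Jf_J^2\big).$$

Also $e_J=\mu_J-\mu_{J-1}+\dots\pm\mu_0\le2k^J\mu_0$, so $e_Jf_J^2\le2(1+\epsilon)^{-J}\mu_0\le\epsilon S/4$. Thus $\ell(h[F])$ is positive and at least $\gamma\rho(1-\epsilon/4)c[F]$. The proof is completed by the inequalities $1/\rho\le\sqrt{1+\epsilon}\,\omega(N)$ and $(1-\epsilon/4)^{-1}\le\sqrt{1+\epsilon}$. ∎

**Lemma 2.** *Let $(r_0,\kappa)$ be admissible. Every $h_{U,V}$ is a convex combination of the forms of at most $D+1$ pairs, each of rank at most $r_0$ and cost at most $\kappa c(U,V)$, whose ranges lie in those of $U$ and $V$.*

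*Proof.* Assume $c(U,V)>0$. Compress the data to the ranges of $U$ and $V$. This does not increase $\dim\mathcal E$, and makes the range condition automatic.

Let $\mathcal C$ be the convex hull of the forms of all pairs with the stated rank and cost. It contains zero, and is compact because the pairs can be balanced. If $h_{U,V}\notin\mathcal C$, some functional satisfies $\ell(h_{U,V})>\max_{\mathcal C}\ell\ge0$. Then $\gamma>0$, and Lemma 1 gives

$$\max_{\mathcal C}\ell\ge\gamma\,c(U,V)\ge\ell(h_{U,V}),$$

a contradiction. Carathéodory's theorem bounds the number of terms. ∎

## Appendix C: Merging into One Metric

To isolate low-rank pieces we will delete their neighborhoods. The resulting error will be absorbed exactly by a subspace reserved in advance, in the spirit of the absorbing method of extremal combinatorics. The reserve is built from barycentric spanners [1].

**Lemma 3.** *Let $g$ be a linear map from the symmetric operators on $H_R$ to $\mathcal Q$, and let $M\ge1$ be an integer. There is a subspace $\mathcal B\subseteq H_R$ of dimension at most $DM$ with the following property. For every $\Delta\succeq0$ with range orthogonal to $\mathcal B$, some symmetric $A$ with range in $\mathcal B$ satisfies*

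$$g(A)=g(\Delta),\qquad\|A\|_{\mathrm{op}}\le D\,\mathrm{Tr}(\Delta)/M.$$

*Proof.* For $t=1,\dots,M$, consider the images $g(xx^\top)$ of all unit vectors $x\perp\mathcal B_1+\dots+\mathcal B_{t-1}$. Choose such vectors $x_{t,i}$ whose images form a basis of maximal absolute determinant for the span of these images. There are at most $D$ of them, and possibly none. Let $\mathcal B_t$ be their span, and let $\mathcal B=\sum_t\mathcal B_t$.

By Cramer's rule, for each $t$ and each unit vector $x\perp\mathcal B$, the form $g(xx^\top)$ is a combination of the $g(x_{t,i}x_{t,i}^\top)$ with coefficients in $[-1,1]$. Applying this to the eigenvectors of $\Delta$ gives a symmetric $A_t$ with range in $\mathcal B_t$ such that $g(A_t)=g(\Delta)$ and $\|A_t\|_{\mathrm{op}}\le D\,\mathrm{Tr}\Delta$. The $\mathcal B_t$ are mutually orthogonal, so $A=\frac1M\sum_tA_t$ has the required norm. ∎

Obtaining convexity from non-interacting pieces is familiar from the theory of joint essential numerical ranges [7]. To make it exact in finite dimension, we use Bárány's colorful Carathéodory theorem [2]: *if a point of $\mathbb R^D$ lies in the convex hull of each of $D+1$ finite sets, then it lies in the convex hull of $D+1$ points, one from each set.*

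**Lemma 4.** *Let $(r_0,\kappa)$ be admissible, let $s\ge0$ and $T\ge1$ be integers, and let $\delta\in(0,1]$. Write $c=c(U,V)$. There are separated block diagonal PSD operators $F',F''$ with $h_{U,V}=h[F']+h[F'']$, and numbers $c_{\rm in},c_{\rm out}\ge0$, such that:*

*(a) $\operatorname{rank}F'\le(k+2)^{2T+2}\big(2s+O(N^{10}r_0/\delta)\big)$, and each block of $F''$ has rank at most $(D+1)r_0$;*

*(b) $F'\preceq I\oplus(1+\delta)I$, $\ c[F']\le(1+\delta)c_{\rm in}$, and $c[F'']\le\kappa c_{\rm out}$;*

*(c) $c_{\rm in}\le c$, $\ c_{\rm out}\le\|U_{>s}\|_{\mathsf F}\|V_{>s}\|_{\mathsf F}$, and $c_{\rm in}+c_{\rm out}\le\sqrt{1+1/T}\,c$.*

*Proof.* Let $g(A)=h[I,A]$, so that $h_{U,V}=g(I)$. We will use the following observation. If $\mathcal A^L\subseteq H_L$ and $\mathcal A^R\subseteq H_R$ satisfy $Y_X\mathcal A^R\subseteq\mathcal A^L$ for all $X\in\mathcal E$, then

$$h[P(\mathcal A^L),A]=g(A)\quad\text{for all symmetric $A$ with range in }\mathcal A^R.\tag{8}$$

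*Step 1: The reserve and the inner region.* Put

$$z=2r_0(D+1)^2,\qquad M=\lceil2D(k+2)^2z/\delta\rceil,$$

and take $\mathcal B$ from Lemma 3. Then $\dim\mathcal B=O(N^{10}r_0/\delta)$. Let $\mathcal K_0$ be spanned by $\mathcal B$ and the top $s$ eigenvectors of each of $U$ and $V$, taking the whole range if the rank is less than $s$. Let $\mathcal K_j=\Gamma^j\mathcal K_0$, with projection $Q_j^L\oplus Q_j^R$.

The $T$ projections $Q_{a+1}^L-Q_{a-1}^L$, for $a=3,5,\dots,2T+1$, are mutually orthogonal. Fix such an $a$ with

$$\mathrm{Tr}\big((Q_{a+1}^L-Q_{a-1}^L)U^2\big)\le\|U\|_{\mathsf F}^2/T.$$

Define

$$c_{\rm in}=c\big[Q_{a+1}^L\oplus Q_a^R\big],\qquad c_{\rm out}=c\big[(I-Q_{a-1}^L)\oplus(I-Q_a^R)\big].$$

Monotonicity gives the first two claims in (c). By (3), the squared norms of the two left factors sum to at most $(1+1/T)\|U\|_{\mathsf F}^2$, and those of the two right factors sum to at most $\|V\|_{\mathsf F}^2$. The Cauchy–Schwarz inequality gives the third claim.

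*Step 2: Separated decompositions of the outer region.* Start with $\mathcal Z_0=0$. For $t=1,\dots,D+1$, put

$$\mathcal G_t^L=H_L\cap(\mathcal K_{a-1}+\Gamma\mathcal Z_{t-1})^\perp,\qquad \mathcal G_t^R=H_R\cap(\mathcal K_a+\Gamma^2\mathcal Z_{t-1})^\perp.$$

By (4), $Y_X\mathcal G_t^R\subseteq\mathcal G_t^L$. Hence $P(\mathcal G_t^L)\oplus P(\mathcal G_t^R)$ has form $g(P(\mathcal G_t^R))$ by (8), and its cost is at most $c_{\rm out}$.

Apply Lemma 2 to the pair it represents. This gives a set $\mathcal S_t$ of at most $D+1$ block diagonal PSD operators, with ranges in $\mathcal G_t^L\oplus\mathcal G_t^R$, block ranks at most $r_0$ and costs at most $\kappa c_{\rm out}$, such that

$$g\big(P(\mathcal G_t^R)\big)\in\operatorname{conv}\{h[F]:F\in\mathcal S_t\}.\tag{9}$$

Take them balanced, and let $\mathcal Z_t$ be the sum of $\mathcal Z_{t-1}$ and their ranges. Operators from different rounds are separated by construction. The final space $\mathcal Z=\mathcal Z_{D+1}$ has dimension at most $z$, and is orthogonal to $\mathcal K_{a-1}\supseteq\mathcal K_2$.

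*Step 3: One piece from each round.* On $H_R$, the operator $\Delta_t=I-Q_a^R-P(\mathcal G_t^R)$ is a projection of rank at most $(k+2)^2z$, with range orthogonal to $\mathcal B$. By (9), the form $g(I-Q_a^R)$ lies in the convex hull of $\{h[F]+g(\Delta_t):F\in\mathcal S_t\}$ for every $t$.

The colorful Carathéodory theorem gives $F_t\in\mathcal S_t$ and convex weights $\theta_t$ with

$$g(I-Q_a^R)=\sum_t\theta_th[F_t]+g\Big(\sum_t\theta_t\Delta_t\Big).\tag{10}$$

Let $F''=\sum_t\sqrt{\theta_t}\,F_t$. By (5), $h[F'']=\sum_t\theta_th[F_t]$ and $c[F'']\le\kappa c_{\rm out}$. Its range lies in $\mathcal Z$, and its block ranks are at most $(D+1)r_0$.

*Step 4: Absorbing the error.* Put

$$\mathcal I^L=H_L\cap\mathcal K_{a+1}\cap(\Gamma\mathcal Z)^\perp,\qquad \mathcal I^R=H_R\cap\mathcal K_a\cap(\Gamma^2\mathcal Z)^\perp.$$

Again $Y_X\mathcal I^R\subseteq\mathcal I^L$. Since $\Gamma^2\mathcal B\subseteq\mathcal K_2\perp\mathcal Z$, (4) gives $\mathcal B\subseteq\mathcal I^R$. Thus $\Delta_0=Q_a^R-P(\mathcal I^R)$ is also a projection of rank at most $(k+2)^2z$, with range orthogonal to $\mathcal B$.

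Let $\Delta=\Delta_0+\sum_{t\ge1}\theta_t\Delta_t$. Then $\mathrm{Tr}\Delta\le2(k+2)^2z$, and (10) becomes

$$h_{U,V}=g\big(P(\mathcal I^R)\big)+g(\Delta)+h[F''].$$

Lemma 3 provides a symmetric $A$ with range in $\mathcal B$ such that $g(A)=g(\Delta)$ and $\|A\|_{\mathrm{op}}\le\delta$. Set

$$F'=P(\mathcal I^L)\oplus\big(P(\mathcal I^R)+A\big).$$

This operator is PSD because $\delta\le1$ and $\mathcal B\subseteq\mathcal I^R$. By (8), $h_{U,V}=h[F']+h[F'']$. The range of $F'$ is orthogonal to $\Gamma\mathcal Z$, so $F'$ and $F''$ are separated.

Finally, $F'\preceq Q_{a+1}^L\oplus(1+\delta)Q_a^R$. This gives the remaining claims in (b), and also $\operatorname{rank}F'\le\dim\mathcal K_{2T+2}$. Claim (a) follows from (4). ∎

## Appendix D: Proofs of the Main Results

*Proof of Theorem 1.* Apply Lemma 4 with $s=0$, $\delta=1/20$, $T=\lceil1/\epsilon\rceil$, and the second admissible choice with $\epsilon/3$ in place of $\epsilon$. Balance $F'$ and $F''$ and add them. By (5), the resulting pair is equivalent to $(U,V)$. Since $1+\delta\le\omega(3)\le\kappa$, its cost is at most

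$$\kappa(c_{\rm in}+c_{\rm out})\le(1+\epsilon/3)(1+\epsilon/2)\,\omega(N)\,c\le(1+\epsilon)\,\omega(N)\,c.$$

The rank bound follows from (a), because $J=O(\epsilon^{-1}\log(2/\epsilon))$. ∎

*Proof of Theorem 2.* We use the tensor product case of the strong convergence theorem of Bordenave and Collins [4]. Let $Z_1,\dots,Z_q$ be independent uniform permutation matrices of order $d+1$, restricted to the orthogonal complement of the all-ones vector. With probability tending to one as $d\to\infty$,

$$\Big\|\sum_iZ_iAZ_i^\top\Big\|_{\mathsf F}\le\big(2\sqrt{q-1}+\epsilon\big)\|A\|_{\mathsf F}\quad\text{for all traceless }A\in\mathbb R^{d\times d}.$$

Fix such matrices. They are orthogonal, so $U=V=I/\sqrt d$ gives $h_{U,V}(Z_i)=1$. The map $A\mapsto\sum_iZ_iAZ_i^\top$ sends $I$ to $qI$ and preserves the traceless matrices. Splitting $U'$ and $V'$ into scalar and traceless parts gives

$$\sum_ih_{U',V'}(Z_i)\le\frac qd\,\mathrm{Tr}U'\,\mathrm{Tr}V'+\big(2\sqrt{q-1}+\epsilon\big)c(U',V').$$

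At rank at most $r$ we have $\mathrm{Tr}U'\,\mathrm{Tr}V'\le r\,c(U',V')$, which proves (1). ∎

*Proof of Theorem 3.* Apply Lemma 4 with $(r_0,\kappa)=(k,\sqrt k)$ and $T=1$. Balance $F'$ and $F''$, add them, and use (5) together with (a)–(c). ∎

*Proof of Corollary 1.* Equivalent pairs have the same margins, so the first claim follows from Theorem 1.

For the converse, take two copies of the zero matrix in one class, and $Z_1,\dots,Z_{N-2}$ from Theorem 2 in another. The triplets $(0,0,Z_i)$ have margins $h(Z_i)$. Choose $\lambda<1$ with $\lambda/\kappa>1/\omega(N-2)$.

At $U=V=tI/\sqrt d$, the objective with parameter $\lambda$ equals $\log(N-2)-(1-\lambda)t^2$, which tends to $-\infty$. On the other hand, the log-sum-exp loss is at least minus the average margin. For small $\epsilon$ and large $d$, (1) therefore gives $\mathrm{OPT}_r(\lambda/\kappa)\ge0$. ∎

*Proof of Theorem 4.* Let $p<2$, and normalize so that $\|U\|_{S_p}=\|V\|_{S_p}=1$. For $s\ge1$, all eigenvalues after the first $s$ are at most $s^{-1/p}$. Hence $\|U_{>s}\|_{\mathsf F}^2$ and $\|V_{>s}\|_{\mathsf F}^2$ are at most $s^{1-2/p}$.

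Apply Lemma 4 with $(r_0,\kappa)=(k,\sqrt k)$, $T=1$ and $\delta=\epsilon/4$, and balance only $F''$. Each factor represented by $F''$ has rank at most $(D+1)k$ and squared Frobenius norm at most $\sqrt k\,s^{1-2/p}$. For a suitable $s=(N/\epsilon)^{O(1/(2-p))}$, its trace, and hence its Schatten $p$-norm, is at most $\delta$.

By (b), the factors represented by $F'$ are dominated by $U$ and $(1+\delta)V$. Thus $F'+F''$ represents an equivalent pair of the stated rank, whose product of Schatten $p$-norms is at most $(1+\delta)(1+2\delta)\le1+\epsilon$. The case $m=n=1$ shows that $\Pi_p(N)\ge1$.

Now let $p>2$. Take data consisting of copies of $0$ and $I_d$, and let $U=V=I_d$, whose product of norms is $d^{2/p}$. An equivalent pair of rank at most $r$ satisfies

$$d=\mathrm{Tr}(U'V')\le r^{1-2/p}\|U'\|_{S_p}\|V'\|_{S_p}.$$

The ratio of the costs is at least $(d/r)^{1-2/p}$, which is unbounded in $d$. ∎
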